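\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax Synaptic Classification\\ under Leakage and Unknown Conduction Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long two neurons of a Galves-Löcherbach network must be recorded to classify their link as excitatory, inhibitory or null, when the network has unknown leakage and conduction delays and all other neurons are hidden.

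Let the firing rates lie in $[s\beta,\beta]$, the in-degree be at most $d$, and the synaptic impact be at least $\tau\beta$. Without delays, the minimax time for error $\epsilon$ is $d^2\ln(1/\epsilon)/(\beta s^3\tau^4)$, up to universal constants. With delays, we find the minimax time for every range of possible delays, up to a factor depending only on $s$. The quartic law $\tau^{-4}$ improves to $\tau^{-3}$ once the delay is known to exceed $\tau/(d\beta)$, and ignorance of its value costs a logarithm. The rate functions need not be continuous.
\end{abstract}

\section{Introduction}

A recording captures only a few neurons of a circuit, so a method for inferring synapses has to tell a direct connection from the influence of unobserved cells. In the Galves-Löcherbach model \cite{GL,HL} this can be done from two spike trains, because a neuron forgets its inputs whenever it fires. Suppose that the rates lie in $[\alpha,\beta]$, the in-degree is at most $d$, and a synapse changes the resting rate by at least $\delta$. Put $s=\alpha/\beta$ and $\tau=\delta/\beta$.

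De Santis, Galves, Nappo and Piccioni \cite{DGNP} proved that the classification error decays exponentially in the observation time, with exponent of order $\beta s^9\tau^4/d^2$. De Santis \cite{DS} attached the observation windows to the spikes of the target and stated a sufficient time of order $d^2\ln(1/\epsilon)/(\beta s^3\tau^4)$. Both papers assume instantaneous transmission and no leakage, and \cite{DS} leaves the removal of these two restrictions to future work. De Santis, Galves, Nappo, Piccioni and Pouzat \cite{DGNPP} have since allowed decaying synaptic effects, with an exponent of order at most $\beta s^8\tau^4/d^2$ for excitatory links. These results do not cover unknown conduction delays, and they give sufficient times only.

We solve the problem with both leakage and delays (Theorem~\ref{thm:minimax}). For networks with leakage and no delays, the minimax observation time is
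\begin{equation}\label{eq:Theta0}
\Theta_0:=\frac{d^2}{\beta s^3\tau^4}\ln\frac1\epsilon
\end{equation}
up to universal constants. If the delay of the tested synapse lies in $[D_-,D_+]$ and all other delays are arbitrary, it is
\begin{equation}\label{eq:Theta}
\Theta:=D_++\frac{d^2}{\beta\tau^2}\left[\frac{\ln(1/\epsilon)}{\tau^2+d\beta D_-}+\frac{\ln(J/\epsilon)}{\tau}\right],
\qquad J:=1+\frac{d\beta(D_+-D_-)}{\tau},
\end{equation}
up to a factor depending only on $s$. In particular, for $D_-\ge\tau/(d\beta)$ the power $\tau^{-4}$ of all the earlier bounds becomes $\tau^{-3}$.

The proof has two parts. First, we search for the smallest lag after a presynaptic spike at which the rate of a recently reset target jumps. Reading synapses from sharp features of a cross-correlogram is classical \cite{Moore}, and so is locating a jump with two one-sided windows \cite{Muller}. In \cite{Plat,Sacc} the background is assumed to be slower than the synaptic effect. Here we prove the required separation, for every behaviour of the hidden neurons.

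Second, we construct networks in which hidden neurons imitate or cancel a synapse almost perfectly. Common input can imitate an instantaneous synapse except on rare triples of nearly simultaneous spikes, which forces $\tau^{-4}$. A hidden relay can cancel a delayed synapse except just after each arrival, which forces $\tau^{-3}$.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:schemes} and~\ref{sec:est} define the sampling schemes and the classifier. Section~\ref{sec:bounds} proves the probabilistic estimates and compares them with earlier ones, and Section~\ref{sec:cons} bounds the classification error. Section~\ref{sec:lower} constructs the hard networks, Section~\ref{sec:minimax} proves the minimax theorem, and Section~\ref{sec:concl} lists what remains open.

\section{The Galves-Löcherbach Model with Leakage and Delays}\label{sec:model}

Let $I$ be a finite set of neurons with spike counting measures $N^k$. Each pair $k\ne l$ has a weight $w^{k\to l}\in\mathbb R$ and a delay $D^{k\to l}\ge0$. Put $\mathcal V^l=\{k\neq l:w^{k\to l}\ne0\}$. A spike of $k\in\mathcal V^l$ at time $t>0$ produces an \emph{arrival} at $l$ at time $t+D^{k\to l}$.

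A \emph{leak} is a jointly Borel family of non-decreasing maps $\Psi_t:\mathbb R\to\mathbb R$, $t>0$, such that $\Psi_{t+t'}=\Psi_t\circ\Psi_{t'}$ and $\Psi_t(u)$ lies between $0$ and $u$. Examples are the identity, exponential decay, decay to $0$ at constant speed, and the flow of $\dot u=-G(u)$ with $G$ locally Lipschitz and $uG(u)\ge0$. Each of these may be preceded by clipping to a closed interval containing $0$, which models saturation.

Each neuron $l$ has its own leak $\Psi^l$ and an arbitrary initial potential. Its potential is reset to $0$ at its own spikes and is incremented by $w^{k\to l}$ at an arrival from $k$. If $v$ is the last such event strictly before $t$ (or $v=0$), and $u$ is the value it produced, then $u_l(t)=\Psi^l_{t-v}(u)$. The firing intensity is $\lambda_l(t)=\phi_l(u_l(t))$.

Fix two distinct neurons $j,i$ and write $w=w^{j\to i}$, $D=D^{j\to i}$.

\begin{assumption}\label{assu}
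For known $0<\alpha\le\beta$, $0<\delta\le\beta$ and $d\in\mathbb N$:
\begin{enumerate}
\item \textbf{Rates:} every $\phi_l$ is non-decreasing with values in $[\alpha,\beta]$;
\item \textbf{In-degree:} $|\mathcal V^l|\le d$ for every $l$;
\item \textbf{Synaptic impact:} if $w\ne0$, then $|\phi_i(\Psi^i_t(w))-\phi_i(0)|\ge\delta$ for $0<t\le\tau/(d\beta)$.
\end{enumerate}
\end{assumption}

Some persistence of the impact is needed, since an arbitrarily fast leak would erase the synapse; \cite{DGNPP} makes a similar assumption. Let $\mathfrak N_0$ be the class of networks satisfying Assumption~\ref{assu} with all delays zero. Taking identity leaks shows that it contains every network of \cite{DGNP,DS}. Let $\mathfrak N[D_-,D_+]$ be the class with $D\in[D_-,D_+]$ and all other delays arbitrary.

The \emph{minimax time} $T^*(\mathfrak N,\epsilon)$ is the infimum of those $T$ for which some, possibly randomized, function of $(N^i,N^j)$ on $[0,T]$ equals $\sgn w$ with probability at least $1-\epsilon$ in every network of $\mathfrak N$.

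As in \cite{DGNP}, we construct the process from independent unit-rate Poisson measures on $\mathbb R\times[0,\beta]$, one for each neuron. A point $(t,z)$ of the $k$-th measure is a \emph{candidate} of $k$. It is a spike if $t>0$ and $z\le\lambda_k(t)$. We call it \emph{sure} if $z\le\alpha$. The filtration of these measures is $(\mathcal F_t)$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Triggered Sampling Schemes}\label{sec:schemes}

Set
\[
\ell:=\frac1{8d\beta},\qquad h:=10^{-6}\,\frac{s^2\tau}{d\beta}.
\]

\subsection{The Reset Scheme}
This is the scheme of \cite{DS} with two different window lengths $\Delta_1\le\Delta$ and, as in \cite{DGNPP}, a waiting interval.
\begin{enumerate}
\item \textbf{Triggers.} Let $\sigma_1$ be the first spike of $i$, and $\sigma_{k+1}$ its first spike after $\sigma_k+3\Delta$. Trial $k$ occupies $(\sigma_k,\sigma_k+3\Delta]$.
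\item \textbf{Selection.} The trial is \emph{retained} if $j$ spikes in $(\sigma_k,\sigma_k+\Delta_1]$. Let $t_k$ be the first such spike.
\item \textbf{Observation.} A retained trial has the window $W_k=(t_k+\Delta,t_k+2\Delta]$.
\end{enumerate}
We use two tunings:
\[
\text{(I)}\quad\Delta=\frac{\tau}{200d\beta},\ \ \Delta_1=s\Delta;\qquad\qquad\text{(II)}\quad\Delta=\Delta_1=h.
\]

\subsection{The Lagged Scheme}
Fix a lag $r\in(0,D_+]$ and put $h_r=\min(h,r)$.
\begin{enumerate}
\item \textbf{Blocks.} Cut $n'=\lfloor(T-D_+)/(4\ell)\rfloor$ consecutive blocks $B_k$ of length $4\ell$ from $(D_+,T]$. Let $B_k^1$ and $B_k^3$ be the first and third quarters of $B_k$.
\item \textbf{Selection.} The block is \emph{active} if $i$ spikes in $B_k^1$ and $j$ spikes in $B_k^3-r$. The first such spike of $j$ is \emph{tagged}, and its time is written $v_k-r$.
\item \textbf{Observation.} On inactive blocks $X_k=0$. On active blocks
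\[
X_k=\frac{N^i(v_k+h,v_k+2h]}{h}-\frac{N^i(v_k-h_r,v_k]}{h_r}.
\]
\end{enumerate}

\section{The Estimators and the Classifier}\label{sec:est}

Let $n=\lceil\alpha^2\Delta_1T/32\rceil$ and $\hat\Phi^j=(n\Delta)^{-1}\sum_kN^i(W_k)$, where the sum runs over the first $n$ retained trials. If these are not completed by time $T$, put $\hat\Phi^j=0$. The baseline $\hat\Phi^\circ$ is defined in the same way, with $N^j$ replaced by a simulated independent Poisson process of rate $\alpha$. The two estimators are
\[
\hat{\mathcal G}:=\frac{\hat\Phi^j-\hat\Phi^\circ}{\delta},\qquad
\hat{\mathcal E}(r):=\frac6\Gamma\sum_{k=1}^{n'}X_k,\qquad\text{where }\Gamma:=n'\delta(\alpha\ell)^2,
\]
and $\hat{\mathcal E}(r)=0$ if $n'=0$. We arrange them in a list that depends on the class.
\begin{itemize}
\item For $\mathfrak N_0$: the single entry $\hat{\mathcal G}$ with tuning (I).
\item For $\mathfrak N[D_-,D_+]$ with $d\beta D_-\ge\tau^2$: the entries $\hat{\mathcal E}(r)$ for $r=D_-,D_-+h,\dots$, as long as $r\le D_+$.
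\item For $\mathfrak N[D_-,D_+]$ with $d\beta D_-<\tau^2$: first $\hat{\mathcal G}$ with tuning (II), then $\hat{\mathcal E}(r)$ for $r=h,2h,\dots$, as long as $r\le D_+$.
\end{itemize}
The classifier $\hat S$ is the sign of the \emph{first} entry whose absolute value exceeds $1/2$, and is $0$ if there is none. The order matters, because leakage can produce a jump of the opposite sign at a lag larger than $D$.

\section{Probabilistic Bounds}\label{sec:bounds}

We use four standard facts. In the first two, $\xi_1,\dots,\xi_n$ take values in $[0,1]$.
\begin{enumerate}
\item[(F1)] If each $\xi_k$ has conditional mean at least $p$ given its predecessors, then $\mP(\sum\xi_k\le np/2)\le e^{-np/8}$.
\item[(F2)] Suppose that these conditional means are at most $\mu/n$, or that $\sum\mE\xi_k\le\mu$ and the $\xi_k$ split into five subfamilies, each consisting of independent variables. Then $\mP(\sum\xi_k\ge2\mu)\le e^{-\mu/15}$.
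\item[(F3)] If $H$ is predictable and $|H|\le b$, then \cite[Lemma 2.1]{vdG}
\[
\mP\Big(\Big|\int_0^TH\,(dN^i-\lambda_i\,dt)\Big|\ge x,\ \int_0^TH^2\lambda_i\,dt\le V\Big)\le2e^{-x^2/(2V+2bx)}.
\]
\item[(F4)] For a Poisson process $\Pi$ with intensity measure $\nu$ and $F\ge0$, Mecke's formula \cite[Chapter 4]{LP} gives $\mE\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mE F(x,\Pi)\,\nu(dx)$.
\end{enumerate}
Facts (F1) and (F2) are Chernoff bounds. For five subfamilies, Hölder's inequality gives $\mE\,2^{\sum\xi_k/5}\le e^{\mu/5}$, as in \cite{Janson}, and Markov's inequality concludes.

The next two lemmas are stated for $w\ge0$. For $w<0$, the same proofs with the comparisons reversed give the same bounds for $-\hat{\mathcal G}$ and $-\hat{\mathcal E}(r)$.

\subsection{Bounds for $\hat{\mathcal G}$}

\begin{lemma}[Reset Estimates]\label{lem:reset}
Take either tuning (I), zero delays and $q=3$, or tuning (II), arbitrary delays and $q=6$. Outside an event of probability at most $C\exp(-c\beta Ts^q\tau^4/d^2)$:
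\begin{enumerate}
\item if $w=0$, then $|\hat{\mathcal G}|\le2/5$;
\item if $w>0$, then $\hat{\mathcal G}\ge-2/5$;
\item if $w>0$ and $D\le\Delta$, then $\hat{\mathcal G}\ge3/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\alpha T\ge2$, since otherwise the bound is trivial.

\medskip\noindent\textbf{Number of trials.}
Given $\mathcal F_{\sigma_k}$, trial $k$ is retained with probability $p_k\ge1-e^{-\alpha\Delta_1}\ge\alpha\Delta_1/2$. Cut at least $\alpha T/4$ slots of length $2/\alpha$ from $[0,T]$. In a slot starting at $t$, neuron $i$ has a sure candidate in $(t+3\Delta,t+3\Delta+1/\alpha]$ with probability at least $1/2$. In that case the first trigger after $t$ occurs by time $t+3\Delta+1/\alpha$, and its trial ends inside the slot. Each slot therefore contains a retained trial with conditional probability at least $\alpha\Delta_1/4$. By (F1), $n$ retained trials are completed by time $T$, except with probability $e^{-\alpha^2\Delta_1T/128}$.

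\medskip\noindent\textbf{Disturbed trials.}
A \emph{disturbance} is a candidate of $i$, or a candidate of some $l\in\mathcal V^i\setminus\{j\}$ shifted by $D^{l\to i}$. Disturbances form a Poisson process of rate at most $2d\beta$, independent of the candidates of $j$. A trial is \emph{disturbed} if it contains one. We claim that, except with probability $e^{-n\tau/300}$, at most $n\tau/10$ of the trials used in $\hat\Phi^j$ are disturbed.

Under tuning (I) there are no delays, so the disturbances after a stopping time are independent of the past. Given $\mathcal F_{\sigma_k}$, the trial is retained and disturbed before $t_k$ with probability at most $\beta\Delta_1\cdot2d\beta\Delta_1\le4d\beta\Delta\,p_k$. It is retained and disturbed after $t_k$ with probability at most $6d\beta\Delta\,p_k$. Summing over the possible indices of the next retained trial shows that, given the earlier retained trials, it is disturbed with probability at most $10d\beta\Delta=\tau/20$. Now apply (F2).

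Under tuning (II), cover $[0,T]$ by at most $T/\Delta$ cells of length $3\Delta$. Each contains at most one trigger. If that trial is retained and disturbed, then the cell and its successor contain three distinct points: a candidate of $i$, a candidate of $j$ and a disturbance. This has probability at most $(6\beta\Delta)^2\cdot12d\beta\Delta$. These events are independent along even cells and along odd cells. Their probabilities sum to at most $432d\beta^3\Delta^2T\le n\tau/20$, so (F2) applies again.

\medskip\noindent\textbf{Bias and fluctuations.}
In an undisturbed trial, $i$ starts from potential $0$, does not spike, and receives arrivals from $j$ only. Hence $\lambda_i=\phi_i(0)$ on $W_k$ if $w=0$, and $\lambda_i\ge\phi_i(0)$ if $w>0$. If $w>0$ and $D\le\Delta$, monotonicity of the leak gives $u_i(t)\ge\Psi^i_{t-t_k-D}(w)$ on $W_k$. Since $2\Delta\le\tau/(d\beta)$, we then have $\lambda_i\ge\phi_i(0)+\delta$ there.

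The average $(n\Delta)^{-1}\sum_k\int_{W_k}\lambda_i$ thus satisfies the same relations up to an error $\beta\tau/10=\delta/10$. Apply (F3) to the indicator of the union of the windows, with $V=n\beta\Delta$. It shows that $\hat\Phi^j$ is within $\delta/10$ of this average, except with probability $2e^{-n\beta\Delta\tau^2/400}$.

The simulated process can be regarded as an extra neuron without synapses, so the same argument gives $|\hat\Phi^\circ-\phi_i(0)|\le\delta/5$. The three assertions follow. Each exceptional probability is at most $2\exp(-c\alpha^2\Delta_1T\beta\Delta\tau^2)$, which has the stated form.
\end{proof}

\subsection{Bounds for $\hat{\mathcal E}(r)$}

With delays, $j$ may react to spikes that have not yet reached $i$. With leakage, $\lambda_i$ may jump between arrivals, at times influenced by $j$. We control both effects by summing over all the input histories that the candidates permit.

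\begin{lemma}[Lag Estimates]\label{lem:lag}
Let $0<r\le D_+\le T$. Outside an event of probability at most $C\exp(-c(T-D_+)\beta^2h_rs^4\tau^2/d)$:
\begin{enumerate}
\item if $w=0$, then $|\hat{\mathcal E}(r)|\le2/5$;
\item if $w>0$ and $r\le D$, then $\hat{\mathcal E}(r)\ge-2/5$;
\item if $w>0$ and $r\le D<r+h$, then $\hat{\mathcal E}(r)\ge3/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $n'\ge1$, so that $n'\ell\ge(T-D_+)/8$. Let $\bar X_k$ be $X_k$ with $N^i(dt)$ replaced by $\lambda_i(t)\,dt$.

\medskip\noindent\textbf{Fluctuations.}
Since $h_r\le r$, both windows lie after the tagged spike. They also lie in $B_k$, after $B_k^1$. Hence $\sum(X_k-\bar X_k)=\int H(dN^i-\lambda_idt)$ with $H$ predictable and $|H|\le1/h_r$. An active block needs a candidate of $i$ in $B_k^1$ and one of $j$ in $B_k^3-r$. By (F2), at most $2n'(\beta\ell)^2$ blocks are active, except with probability $e^{-n'(\beta\ell)^2/15}$. Then $\int H^2\lambda_i\le4n'\beta^3\ell^2/h_r$, and (F3) gives
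\begin{equation}\label{eq:noise}
\mP\Big(\Big|\sum(X_k-\bar X_k)\Big|>\frac\Gamma{30}\Big)\le3\exp(-cn'\beta^3\ell^2h_rs^4\tau^2).
\end{equation}

\medskip\noindent\textbf{Background.}
Let $\Xi$ consist of the candidates of $i$, labelled as resets, and the candidates of each $l\in\mathcal V^i$ shifted by $D^{l\to i}$, labelled as arrivals from $l$. It is a Poisson process with mean $\theta\le1$ in each block. For $U\subset\Xi\cap B_k$, let $u_U$ be the potential of $i$ on $B_k$ started from $0$ and driven by exactly the events in $U$. Put $f_U=\phi_i(u_U)$. This function is constant before the first event and monotone from each event to the next. Its total variation therefore satisfies $\TV(f_U;B_k)\le2\beta|U|$. Define
\[
Z_k=\min\Big\{\beta,\ \sum_t\sum_U\TV\big(f_U;[t+r-h,t+r+2h]\big)\Big\}.
\]
Here $t$ runs over the candidates of $j$ in $B_k^3-r$. The set $U$ runs over the subsets of $\Xi\cap B_k$ that contain a reset and do not contain the arrival produced by $t$.

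On an active block, choose $t$ to be the tagged spike, and $U$ to be the events that really occur at $i$ in $B_k$, other than the tagged arrival. This set contains a reset in $B_k^1$. If $w=0$, then $\lambda_i=f_U$ on both windows, so $|\bar X_k|\le Z_k$. If $w>0$ and $r\le D$, the tagged spike arrives at or after $v_k$. Then $\lambda_i=f_U$ on the left window. On the right window $\lambda_i\ge f_U$, because leaks, increments and resets all preserve order. Thus $\bar X_k\ge-Z_k$.

Applying (F4) to one reset of $U$ gives
\[
\mE\sum_{\substack{U\subset\Xi\cap B_k\\U\text{ has a reset}}}|U|\le4\beta\ell\sum_{p\ge0}(1+p)\frac{\theta^p}{p!}\le8e\beta\ell\le22\beta\ell.
\]
For any $f$ of bounded variation, $\int_{B_k^3}\TV(f;[v-h,v+2h])\,dv\le3h\TV(f;B_k)$. A second application of (F4), now to the candidate $t$, yields
\[
\mE Z_k\le\beta\cdot3h\cdot2\beta\cdot22\beta\ell,\qquad\text{so}\qquad\sum_k\mE Z_k\le\frac{132\,h}{s^2\tau\ell}\,\Gamma\le\frac\Gamma{60}.
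\]
The variable $Z_k$ depends only on $\Xi\cap B_k$ and on the candidates of $j$ in $B_k^3-r$. Two of these variables, with indices $k\ne k'$, use disjoint parts of the Poisson measures unless $B_k^3-r$ meets $B_{k'}-D$ or $B_{k'}^3-r$ meets $B_k-D$. Each $k$ conflicts with at most four indices, so five colours separate all conflicts. By (F2) applied to $Z_k/\beta$,
\begin{equation}\label{eq:back}
\mP\Big(\sum Z_k>\frac\Gamma{30}\Big)\le e^{-\Gamma/(900\beta)}.
\end{equation}
Assertions 1 and 2 follow from \eqref{eq:noise} and \eqref{eq:back}.

\medskip\noindent\textbf{Signal.}
Let $w>0$ and $r\le D<r+h$. Let $G_k$ be the event that $\Xi\cap B_k$ has exactly two points: a sure candidate of $i$ in $B_k^1$, and the arrival of a sure candidate of $j$ from $B_k^3-r$. These events are independent and have probability at least $(\alpha\ell)^2/e$. On $G_k$ the block is active, $\lambda_i=\phi_i(0)$ on the left window, and $\lambda_i\ge\phi_i(0)+\delta$ on the right window. Hence $\bar X_k\ge\delta\one_{G_k}-Z_k$ on every block. By (F1), $\delta\sum\one_{G_k}\ge\Gamma/6$ except with probability $e^{-n'(\alpha\ell)^2/24}$. This proves assertion 3.

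Up to constants, the exponent in \eqref{eq:noise} is the smallest of those above, and it has the stated order.
\end{proof}

\subsection{Comparison with Earlier Bounds}

\paragraph{1. The short first window.}
Lemma 2 of \cite{DS} uses $\Delta_1=\Delta$ and asserts an error term independent of $\alpha$. That assertion needs a correction, because conditioning on a spike of $j$ favours common input. Let $w=0$, and let a neuron $k$ of constant rate $\beta$ be the only input of both $i$ and $j$, with positive weights. Let $\phi_i=\phi_j$ equal $\alpha$ on $(-\infty,0]$ and $\beta$ on $(0,\infty)$. Consider a trigger at which $u_j=0$, and let $\alpha\to0$ with $\Delta$ fixed. A spike of $j$ within time $\Delta$ then follows a spike of $k$ with probability tending to one. In the limit, $i$ fires in the next window with conditional probability at least $e^{-\beta\Delta}(1-e^{-\beta\Delta})$. For small $\beta\Delta$ this exceeds the asserted bound, which is at most $\alpha\Delta+2\beta^2\Delta^2$.

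We do not use that lemma. The choice $\Delta_1=s\Delta$ removes the effect and establishes the order of observation time stated in \cite{DS}.

\paragraph{2. The other neurons.}
Both proofs use only that the other neurons have predictable intensities at most $\beta$, and that $\lambda_j\ge\alpha$. They may otherwise follow any dynamics, including plastic or non-stationary ones.

\paragraph{3. Synaptic kernels.}
Lemma~\ref{lem:reset} uses the form of $u_i$ only on undisturbed trials. It therefore also applies to the excitatory test in the kernel model of \cite{DGNPP}, provided the impact lasts for time $\tau/(d\beta)$. There it replaces the factor $s^8$, which follows from formulas (30), (45) and (83) of that paper, by $s^3$. The gradually rising inhibition also studied in \cite{DGNPP} lies outside Assumption~\ref{assu}.

\section{Consistency of the Statistical Classifier}\label{sec:cons}

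\begin{theorem}[Error Bounds with Leakage and Delays]\label{thm:upper}
For every network in $\mathfrak N_0$,
\[
\mP(\hat S\ne\sgn w)\le C\exp(-c\beta Ts^3\tau^4/d^2).
\]
For every network in $\mathfrak N[D_-,D_+]$ and $T\ge D_+$, with $T'=\beta(T-D_+)s^6/d^2$,
\[
\mP(\hat S\ne\sgn w)\le C\exp\big(-cT'\tau^2(\tau^2+d\beta D_-)\big)+CJs^{-2}\exp(-cT'\tau^3).
\]
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lem:reset}. For the second, suppose that the conclusions of Lemmas~\ref{lem:reset} and~\ref{lem:lag} hold for all entries of the list. If $w=0$, then $\hat S=0$. If $w>0$, then either the list starts with $\hat{\mathcal G}$ and $D\le h$, or it contains a lag with $r\le D<r+h$. The corresponding entry is at least $3/5$, and all earlier entries are at least $-2/5$. Hence $\hat S=1$. The case $w<0$ is symmetric.

The list has at most $CJs^{-2}$ lags $r\ge h$, and each fails with probability at most $Ce^{-cT'\tau^3}$. At most one entry remains. If $d\beta D_-\ge\tau^2$, it is the lag $D_-<h$, with exponent at least $cT'\tau^2d\beta D_-$. Otherwise it is $\hat{\mathcal G}$, with exponent at least $cT'\tau^4$. A union bound completes the proof.
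\end{proof}

\section{Networks that Imitate or Conceal a Synapse}\label{sec:lower}

In this section $d\ge7$, $s\le1/4$ and $\tau\le1/100$. Laws are those of $(N^i,N^j)$ on $[0,T]$, and $\KL$ denotes relative entropy.

Suppose that two laws $P,P'$ of a multivariate point process differ only in the intensity of $N^i$, given by predictable functionals $\lambda,\lambda'\in[\alpha,\beta]$. By \cite{Jacod}, the likelihood ratio $L=dP/dP'$ satisfies the first formula below. The second follows from it and $\ln x\le x-1$:
\begin{equation}\label{eq:girsanov}
dL(t)=L(t-)\Big(\frac\lambda{\lambda'}-1\Big)(dN^i-\lambda'dt),\qquad\KL(P\|P')\le\mE_P\int_0^T\frac{(\lambda-\lambda')^2}{\lambda'}\,dt.
\end{equation}

Some weights and initial potentials below are $\pm\infty$, meaning $\pm M$ with $M\to\infty$. In our constructions, almost surely, each of the finitely many candidates in $[0,T]$ is accepted or rejected as in the limit once $M$ is large. The laws therefore converge in total variation. An error bound valid on a class remains valid for these limits, so we treat them as members of the class. Unspecified weights, delays and initial potentials are zero.

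\subsection{Imitation by Common Input}

\begin{lemma}[Imitating an Instantaneous Synapse]\label{lem:imitate}
There are networks $A,B\in\mathfrak N_0$, with $w>0$ in $A$ and $w=0$ in $B$, such that
\[
\KL(P_A\|P_B)\le C\beta Ts^3\tau^4/d^2,\qquad\KL(P_A\|P_{A(D)})\le C\beta^2DT\tau^2/d.
\]
Here $A(D)$ is $A$ with the synapse $j\to i$ delayed by $D$.
\end{lemma}

\begin{proof}
Put
\[
m=\Big\lfloor\frac{d-1}6\Big\rfloor\ge\frac d{12},\quad a=\frac\beta4,\quad\eta=\ln(1+4\tau),\quad x_0=\frac{32s\eta}{m\beta},\quad y_0=\frac{4\eta}{m\beta},
\]
so that $ae^\eta=a+\delta$. The \emph{age} is the time since the last spike of $i$.

\medskip\noindent\textbf{Timers.}
Let $f\ge0$ be non-increasing and let $f_*$ be a constant. A \emph{timer} is a neuron that is started by each spike of $i$, and is stopped by its own spike or by a spike from a prescribed set of neurons. Its rate is $f_*+f(x)$ while it runs at age $x$, and $f_*$ when it is stopped. To realize it, use the leak that clips to $[0,1]$ and then multiplies by $e^{-\beta t}$. Give weight $1$ to $i$ and $-1$ to the stopping neurons. Set $\phi(e^{-\beta x})=f_*+f(x)$, with $\phi=f_*$ on $(-\infty,0]$ and $\phi$ constant on $[1,\infty)$. This $\phi$ is non-decreasing. Reversing all signs gives a timer with running rate $f_*-f(x)$.

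\medskip\noindent\textbf{Common structure.}
There are $6m$ hidden neurons, and each inhibits $i$ with weight $-\infty$. Neuron $i$ has the identity leak and starts from $-\infty$. Its rate is $\alpha$, $\alpha+a$ or $\alpha+a+\delta$ according as its potential is negative, zero or positive. We call $i$ \emph{masked} when its potential is $-\infty$. We take $w=1$ in $A$ and $w=0$ in $B$.

The hidden neurons form three groups of size $2m$, called \emph{common}, \emph{private} and \emph{correcting}. Neuron $j$ is a timer stopped by the common neurons. Its stopped rate is $\beta$, and its running rate in the two networks is
\[
\rho_A(x)=\alpha,\qquad\rho_B(x)=\alpha e^{\eta\min(x/x_0,1)}.
\]
Write $\bar\rho=\beta-\rho$. In $A$ every hidden neuron has constant rate $\beta/2$. In $B$ the hidden rates, defined below, will depend only on the age as long as $j$ and the neuron itself have been silent. Let $\mu(x)$ be their sum over all hidden neurons, and $\nu(x)$ their sum over the common ones. Thus $\mu_A=3m\beta$ and $\nu_A=m\beta$.

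After a spike of $i$, let $e^{-(\alpha+\beta)x}S(x)$ be the probability that $i$ and $j$ stay silent up to age $x$. Define $v(x)$ in the same way with the common neurons also silent, and $p(x)$ with all hidden neurons silent. All three start from $1$, and the forward equations are
\begin{equation}\label{eq:forward}
p'=(\bar\rho-a-\mu)p,\qquad v'=(\bar\rho-\nu)v-ap,\qquad S'=\bar\rho v-ap.
\end{equation}

\medskip\noindent\textbf{The hidden neurons of $B$.}
Set
\[
z=\rho_B-\alpha,\qquad g=\frac{z'}{\bar\rho_B},\qquad\kappa=\frac{ap_A}{\bar\rho_Av_A}.
\]
The function $z$ is non-decreasing, with $0\le z\le4\tau\alpha\le\delta$. The function $g$ increases on $[0,x_0)$, vanishes afterwards, and satisfies $0\le g\le2s\eta/x_0=m\beta/16$. The ratio $q=p_A/v_A\in(0,1]$ obeys $q'=-q\,(2m\beta+a(1-q))$, so $\kappa$ is decreasing with values in $[0,1]$. By the Jordan decomposition, each of
\[
F_1=-g-z(1-\kappa),\qquad F_2=g-z\kappa-\delta
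\]
can be written as $F^+-F^-$ with $F^\pm$ non-increasing and $0\le F^\pm\le m\beta/8+4\delta$.

The common and private neurons are timers stopped by $j$. In each group, $m$ of them have running rate $f_*+F^+/m$ and $m$ have running rate $f_*-F^-/m$. The common group uses $F_1$ and $f_*=\beta/2$. The private group uses $F_2$ and $f_*=\beta/2+\delta/(2m)$. All these rates lie in $[\beta/4,3\beta/4]$.

There are $m$ correcting neurons of each of the following two types.
\begin{itemize}
\item Type 1 has weights $-\infty$ from $i$ and $+1$ from $j$. Its potential is clipped below at $-1$, and moves to $0$ at speed $1/x_0$ when negative and $1/y_0$ when positive. Its rate is $\beta/2+(\beta/4)\one_{\{u>0\}}$.
\item Type 2 has weights $+\infty$ from $i$ and $-1$ from $j$. Its potential is clipped above at $0$ and moves to $0$ at speed $1/y_0$. Its rate is $\beta/2-(\beta/4)\one_{\{u<0\}}$.
\end{itemize}
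Both networks satisfy Assumption~\ref{assu}, and both regenerate at every spike of $i$. Up to the first such spike, the observed rates are $\alpha$ and $\beta$ in both. It remains to compare the observed densities $\pi_A,\pi_B$ of one \emph{cycle}, from one spike of $i$ to the next.

\medskip\noindent\textbf{Before the first spike of $j$.}
Here $\mu_B=3m\beta-z$ and $\nu_B=m\beta-g-z(1-\kappa)$. Since $\bar\rho_B=\bar\rho_A-z$, equation \eqref{eq:forward} gives $p_B=p_A=:p$. The function $\tilde v=\bar\rho_Av_A/\bar\rho_B$ starts from $1$. Using $ap=\kappa\bar\rho_B\tilde v$, we find
\[
\tilde v'=(g+\bar\rho_A-m\beta-z\kappa)\tilde v-ap=(\bar\rho_B-\nu_B)\tilde v-ap.
\]
Hence $v_B=\tilde v$. So $\bar\rho v$, $S$ and $S_*:=\beta S-\bar\rho v$ are the same in both networks. A cycle of length $t$ with no spike of $j$ has the common density $e^{-(\alpha+\beta)t}(\alpha S+ap)(t)$. A first spike of $j$ at age $x$ has the common density $e^{-(\alpha+\beta)x}S_*(x)$. The part of $S_*(x)$ on which $i$ is unmasked is $\rho(x)p(x)$.

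\medskip\noindent\textbf{After the first spike of $j$.}
For the rest of the cycle $j$ has rate $\beta$. While $i$ is unmasked, no hidden neuron has fired. The correcting potentials then have absolute values $Q_1,Q_2$, which start from $\min(x/x_0,1)$ and $1$. Both increase by $1$ at each later spike of $j$, and decrease at speed $1/y_0$ while positive. Thus $R=Q_2-Q_1$ is non-negative and non-increasing, with $R(x)=(1-x/x_0)^+$. The total hidden rate in $B$ is
\[
3m\beta+\delta+\frac{m\beta}4\big(\one_{\{Q_1>0\}}-\one_{\{Q_2>0\}}\big)=3m\beta+\delta+\eta R'(t).
\]
The rate of the unmasked target exceeds $\alpha$ by $a+\delta$ in $A$ and by $a$ in $B$. Let $Y(t)$ be this excess multiplied by the unmasked mass. Since $a\rho_B(x)e^{\eta R(x)}=(a+\delta)\alpha$,
\begin{equation}\label{eq:Y}
Y_A(t)=(a+\delta)\alpha p(x)e^{-(a+\delta+3m\beta)(t-x)},\qquad Y_B(t)=Y_A(t)e^{-\eta R(t)}.
\end{equation}
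A cycle of length $t$ with $k\ge1$ spikes of $j$, the first at age $x$, has density
\[
\pi=\beta^{k-1}e^{-(\alpha+\beta)t}\Big[Y(t)+\alpha\Big(S_*(x)-\int_x^tY\Big)\Big].
\]
From $\alpha p\le S_*$ we get $Y_A\le\beta S_*(x)/2$ and $\int_x^\infty Y_A\le S_*(x)/2$. By \eqref{eq:Y}, $0\le Y_A-Y_B\le\eta RY_A$. Therefore $\xi=\pi_B/\pi_A-1$ has three properties:
\begin{itemize}
\item $\xi=0$ unless $j$ fires before age $x_0$;
\item $|\xi|\le\eta$ always;
\item $|\xi|\le\eta\beta y_0$ if neither $i$ nor $j$ fires in $(x,x+y_0]$, because then $R=0$ from age $x+y_0$ on.
\end{itemize}

\medskip\noindent\textbf{Relative entropy.}
In $A$, a spike of $j$ before age $x_0$ is either sure or preceded by a common spike. Its probability is at most $\alpha x_0+m\beta^2x_0^2\le3\alpha x_0$. Using $\mE_A\xi=0$ and $-\ln(1+\xi)\le-\xi+\xi^2$, we obtain
\[
\KL(\pi_A\|\pi_B)\le\mE_A\xi^2\le3\alpha x_0\,\eta^2\big(2\beta y_0+\beta^2y_0^2\big)\le Cs^2\tau^4/d^2.
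\]
Spikes of the masked target have rate $\alpha$, and a cycle ends unmasked with probability at most $1/2$. Hence $\mE_AN^i(0,T]\le\alpha T+\frac12\mE_AN^i(0,T]$, so the mean number of cycles started by time $T$ is at most $2\alpha T$. Revealing these cycles in full and using the chain rule proves the first bound.

For the second bound, apply \eqref{eq:girsanov} to the spikes of the whole network; discarding the hidden ones can only decrease $\KL$. The intensities of $i$ in $A$ and $A(D)$ differ only when $i$ is unmasked. They then differ by $\delta$ and are at least $\beta/4$. This can happen in two ways.

The first spike of $j$ in the cycle may be in transit. It precedes masking with probability at most $1/(3m)$, and the transit lasts for time $D$. Alternatively, a spike of $j$ was in transit when the cycle began. The mean number of such cycles is at most $\beta^2DT$, and each stays unmasked for mean time at most $1/(3m\beta)$. The total mean duration of disagreement is thus at most $2\beta DT/(3m)$. Multiplying by $4\delta^2/\beta$ gives the claim.
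\end{proof}

\subsection{Concealment by a Hidden Relay}

Put
\[
b=\frac{16\tau}{(d-1)\beta},\qquad K=1+\Big\lfloor\frac{D_+-D_-}b\Big\rfloor,\qquad D_k=D_-+(k-1)b.
\]

\begin{lemma}[Concealing a Delayed Synapse]\label{lem:conceal}
There are networks in $\mathfrak N[D_-,D_+]$ with laws $P_0,\dots,P_K$, where $w=0$ under $P_0$ and $w>0$ under the others, with the following properties. In the observed filtration under $P_k$, neuron $j$ has intensity $\beta$ and neuron $i$ has an intensity $\lambda^{(k)}\in[\beta/2,\beta]$. For every $l$ and every nonempty $U\subset\{1,\dots,K\}$,
\[
\frac2\beta\,\mE_l\int_0^T\Big(\frac1{|U|}\sum_{k\in U}|\lambda^{(k)}-\lambda^{(0)}|\Big)^2dt\le C\,\frac{\beta T\tau^3}{d^2}\Big(\frac1{|U|}+\beta b\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $\phi_j\equiv\beta$. The target starts from $+\infty$, and its leak and rate function are
\[
\dot u=-\frac\beta2(1-e^{-u}),\qquad\phi_i(u)=\beta-\frac\beta2e^{-\max(u,0)}.
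\]
There are $d-1$ hidden neurons, and each excites $i$ with weight $+\infty$. Each receives weight $+\infty$ from $i$. Its potential is clipped above at $0$ and moves to $0$ at speed $1/b$, and its rate is $\beta-(\beta/2)\one_{\{u<0\}}$.

Under $P_0$, neuron $j$ has no outgoing synapse. Under $P_k$, it projects to $i$ with weight $8\tau$ and to each hidden neuron with weight $-1$, always with delay $D_k$. For $t\le1/\beta$ we have $\Psi_t^i(8\tau)\ge8\tau e^{-1/2}\ge4\tau$. Since $\frac\beta2(1-e^{-4\tau})\ge\delta$, Assumption~\ref{assu} holds.

\medskip\noindent\textbf{The observed intensity.}
Before the first spike of $i$, every $\lambda^{(k)}$ equals $\beta$. Condition on $N^j$, which is autonomous, and on the last spike $t_0$ of $i$. That spike resets $i$ and all hidden neurons. Let $n(x)$ count the arrivals from $j$ in $(t_0,t_0+x)$. Until a hidden neuron fires, the hidden potentials share a value $-Q_k(x)$, and the target has potential $u(x)$ and rate $\beta-\gamma(x)$, where
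\[
Q_k(x)=n(x)-\frac1b\int_0^x\one_{\{Q_k>0\}},\qquad\gamma=\frac\beta2e^{-u},\qquad u(x)=8\tau n(x)-\int_0^x\Big(\frac\beta2-\gamma\Big).
\]
The total hidden rate is $\mu=(d-1)\beta-(8\tau/b)\one_{\{Q_k>0\}}$. After a hidden spike the target has rate $\beta$. Substitution cancels $n(x)$ and gives
\[
\gamma(x)\exp\int_0^x(\gamma-\mu)=\chi(x)e^{-8\tau Q_k(x)},\qquad\chi(x):=\frac\beta2e^{-(d-3/2)\beta x}.
\]
The left side is the derivative of $e^{\beta x}$ times the probability that $i$ stays silent up to age $x$. Hence
\[
\lambda^{(k)}(t_0+x)=\beta-\frac{\chi(x)e^{-8\tau Q_k(x)}}{1+\int_0^x\chi e^{-8\tau Q_k}},
\]
and this also holds for $k=0$ with $Q_0\equiv0$. In particular,
\begin{equation}\label{eq:diff}
|\lambda^{(k)}-\lambda^{(0)}|(t_0+x)\le8\tau\chi(x)\Big[Q_k(x)+\int_0^x\chi Q_k\Big].
\end{equation}

\medskip\noindent\textbf{Second moments.}
Let $N_p(t)$ count the candidates of $j$ in $[t-pb,t)$. Suppose that the current excursion of $Q_k$ above $0$ has lasted more than $(p-1)b$ and at most $pb$. Then $Q_k(x)\le N_p(t_0+x-D_k)-p+1$. Thus in all cases
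\[
Q_k(x)\le\bar Q(t_0+x-D_k),\qquad\bar Q:=N_1+\sum_{p\ge2}(N_p-p+1)^+.
\]
For $p\ge2$ we have $((N_p-p+1)^+)^2\le2\binom{N_p}p$, whose mean is $2(p\beta b)^p/p!\le2(e\beta b)^p$. As $e\beta b<1/10$, the sum over $p\ge2$ has $L^2$ norm at most $C\beta b$. The intervals $[t-D_k-b,t-D_k)$ are disjoint, so $\sum_{k\in U}N_1(t-D_k)$ is Poisson with mean $|U|\beta b$. Therefore, for every $t$,
\[
\mE\Big(\frac1{|U|}\sum_{k\in U}\bar Q(t-D_k)\Big)^2\le C\beta b\Big(\frac1{|U|}+\beta b\Big).
\]
Insert $\bar Q$ into \eqref{eq:diff}, average over $U$ and square. Bound the time integral by a sum over all candidates $t_0\in[0,T]$ of $i$, each integrated over all $x>0$. Under every $P_l$ these candidates have rate $\beta$ and are independent of $\bar Q$. Since $\int\chi\le1$ and $\int\chi^2\le C\beta/d$, Minkowski's inequality bounds the left side of the lemma by
\[
\frac C\beta\cdot\beta T\cdot\tau^2\cdot\frac\beta d\cdot\beta b\Big(\frac1{|U|}+\beta b\Big).
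\]
The claim follows from $\beta b\le C\tau/d$.
\end{proof}

\section{Sample Complexity and Minimax Observation Time}\label{sec:minimax}

\begin{theorem}[Minimax Observation Time]\label{thm:minimax}
Let $d\ge7$, $s\le1/4$, $\tau\le1/100$, $\epsilon\le1/10$ and $0\le D_-\le D_+<\infty$. With $\Theta_0$ and $\Theta$ as in \eqref{eq:Theta0} and \eqref{eq:Theta},
\[
c\,\Theta_0\le T^*(\mathfrak N_0,\epsilon)\le C\,\Theta_0,\qquad
c\,\Theta\le T^*(\mathfrak N[D_-,D_+],\epsilon)\le Cs^{-7}\,\Theta.
\]
The upper bounds are attained by $\hat S$ and need no restriction on $d$, $s$ or $\tau$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and $\ln(1/s)\le1/s$. For the lower bounds, take a classifier with error at most $\epsilon$ at time $T$, and let $E$ be the event that its output is nonzero. By data processing, any event $F$ satisfies
\begin{equation}\label{eq:dp}
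P(F)\ln\frac1{P'(F)}\le\KL(P\|P')+\ln2.
\end{equation}
In particular,
\begin{equation}\label{eq:two}
P(F)\ge\tfrac12\ \text{ and }\ P'(F)\le\epsilon\quad\Longrightarrow\quad\KL(P\|P')\ge\tfrac16\ln(1/\epsilon).
\end{equation}
For $\mathfrak N_0$, apply \eqref{eq:two} to $P_A$, $P_B$ and $E$, and use Lemma~\ref{lem:imitate}. For $\mathfrak N[D_-,D_+]$, we show that $T$ dominates each term of $\Theta$.

\medskip\noindent\textbf{The largest delay.}
A synapse with delay $D_+$ has no effect up to time $D_+$. Hence $T\ge D_+$.

\medskip\noindent\textbf{The smallest delay.}
Both $A(D_-)$ and $B$ belong to the class, since the delay of an absent synapse is immaterial. So $P_B(E)\le\epsilon$ and $P_{A(D_-)}(E^c)\le\epsilon$. One of $E$ and $E^c$ has $P_A$-probability at least $1/2$. By \eqref{eq:two} and Lemma~\ref{lem:imitate},
\[
\ln(1/\epsilon)\le C\,\frac{\beta T\tau^2}{d^2}\,(\tau^2+d\beta D_-).
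\]

\medskip\noindent\textbf{The cubic term.}
Put $H=C\beta T\tau^3/d^2$ and $\zeta=1/K+\beta b$. Choose $C$ so that the bound of Lemma~\ref{lem:conceal} is at most $H$ for singletons and at most $H\zeta$ for $U=\{1,\dots,K\}$. By \eqref{eq:girsanov}, $\KL(P_k\|P_0)\le H$. Then \eqref{eq:two} gives $H\ge\frac16\ln(1/\epsilon)\ge\frac13$.

\medskip\noindent\textbf{The search over delays.}
We use a truncated second moment, a standard device in signal detection \cite{IS}. Suppose $\zeta<1$. Let $L_k=dP_k/dP_0$, and let $\theta_k$ be the first time at which $L_k$ exceeds $\zeta^{-1/4}$. Doob's inequality gives $P_0(\theta_k\le T)\le\zeta^{1/4}$, so by \eqref{eq:dp}
\[
P_k(\theta_k\le T)\le\frac{4(H+\ln2)}{\ln(1/\zeta)}.
\]
Let $\bar L=K^{-1}\sum_kL_k(T\wedge\theta_k)$. By \eqref{eq:girsanov}, the martingale isometry and Lemma~\ref{lem:conceal}, $\mE_0(\bar L-1)^2\le\zeta^{-1/2}H\zeta$. Also $P_k(E)\le\mE_0[L_k(T\wedge\theta_k)\one_E]+P_k(\theta_k\le T)$. Averaging over $k$ gives
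\[
\frac9{10}\le\frac1{10}+\sqrt H\,\zeta^{1/4}+\frac{4(H+\ln2)}{\ln(1/\zeta)}.
\]
One of the last two terms is at least $2/5$. As $H\ge1/3$, either case gives $H\ge c\ln(1/\zeta)$, and this is trivial when $\zeta\ge1$. Moreover $1/\zeta\ge c\min(J,d/\tau)$. Using $H\ge1/3$ again, we get $H\ge c\ln\min(J,d/\tau)$.

If $J\le(d/\tau)^8$, this yields $T\ge cd^2\ln J/(\beta\tau^3)$. If $J>(d/\tau)^8$, the same bound follows from
\[
T\ge D_+\ge\frac{J\tau}{2d\beta}\ge\frac{\sqrt J}{2\beta}\Big(\frac d\tau\Big)^3\ge\frac{d^2\ln J}{2\beta\tau^3}.
\]
Adding the four bounds gives $T\ge c\,\Theta$.
\end{proof}

\begin{remark}[Recovery of a Recorded Subnetwork]
Suppose that the hypotheses hold for every ordered pair among $N$ recorded neurons. By a union bound, $\hat S$ recovers their whole signed graph in the time of Theorem~\ref{thm:minimax} with $\epsilon$ replaced by $\epsilon/N^2$, however many neurons are hidden.
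\end{remark}

\section{Conclusions}\label{sec:concl}

Pairwise synaptic classification remains possible under leakage and unknown delays. For fixed $s$, and apart from the wait $D_+$ and the search term $d^2\ln J/(\beta\tau^3)$, the time needed per unit of $\ln(1/\epsilon)$ has three regimes:
\begin{enumerate}
\item \textbf{Negligible minimal delay} ($d\beta D_-\le\tau^2$): order $d^2/(\beta\tau^4)$.
\item \textbf{Short minimal delay} ($\tau^2\le d\beta D_-\le\tau$): order $d/(\beta^2D_-\tau^2)$.
\item \textbf{Resolved delay} ($d\beta D_-\ge\tau$): order $d^2/(\beta\tau^3)$.
\end{enumerate}

The exact dependence on $s$ is determined here only without delays. The lower bounds use nonlinear and saturating leaks, so they do not exclude faster methods in smaller classes, such as networks without leakage. The numerical constants have not been optimized, and calibrating the windows for recorded data is left to future work.

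\end{document}
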